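\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\B}[1]{\mathbf{#1}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\expect}{\mathbb{E}\,}
\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}

\title{\textbf{A Short Proof of Consistency for Compressive and Noncompressive
Multi-Coset Power Spectrum Estimates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the multi-coset power spectral
density estimator of Lexa, Davies and Thompson is consistent. The proof rests on the
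fact that a windowed fractional delay filter cannot increase energy. Together with
Fej\'er's theorem, this fact forces the filter to act almost ideally on a pure tone,
which settles the bias. The same fact removes the filter from the variance
calculation. We obtain mean-square convergence of the least squares and non-negative
least squares estimates for Gaussian processes with any integrable spectral density,
and for non-Gaussian processes with summable fourth cumulants. The sparse recovery
result needed in the compressive case follows from a single inequality. Examples show
that the original condition on compressive sampling patterns is short by one
difference, and that an accompanying claim of asymptotic efficiency is false.
\end{abstract}

\section{Introduction}
Multi-coset (MC) sampling lowers the sampling rate of a band-limited signal by keeping
the same $q$ positions in every block of $L$ Nyquist samples. Lexa, Davies and
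Thompson~\cite{ldt} use such samples to estimate the power spectral density (PSD) of a
wide-sense stationary (WSS) process. They realign the $q$ channels with fractional
delay filters, correlate the outputs, and solve a linear system for the powers in $L$
subbands. The \emph{noncompressive} estimate solves the system by least squares. The
\emph{compressive} estimate, meant for sparse spectra and underdetermined systems,
solves it by non-negative least squares (NNLS).

The main result of~\cite{ldt} is that both estimates are consistent (Sections 1.2, 3.6
and 3.7 there; it is not displayed as a theorem). What makes this delicate is that an
ideal fractional delay has an impulse response that is not absolutely summable, so the
edges of a finite record affect every output sample. Here we prove the result without
estimating these edge effects at all.

\subsection{Related work}
The argument in~\cite{ldt} derives the linear system from an aliasing formula for
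infinite records, and derives it again, approximately, from a periodogram expansion. It
finds the bias by a formal limit in a double series over the filter taps and quotes an
approximate Gaussian formula for the variance. Compressive consistency is only
sketched, with sparse recovery quoted from Donoho and Tanner~\cite{dt}. The closest
later analysis is that of Shaghaghi and Vorobyov~\cite{sv}. They use filters of fixed
finite length, neglect the deviation from ideal delays, and express the second moments
as sixfold sums. This gives detailed finite-sample formulas, which we do not seek, and
a consistency theorem for white Gaussian input. Ariananda, Romero and Leus~\cite{arl}
analyze a related periodogram estimator.

Our ingredients are classical. The limit of the mean is an instance of the trace
problem for products of Toeplitz matrices, which goes back to Grenander and
Szeg\H{o}~\cite{gs} and is surveyed in~\cite{gst}. We use no theorem from that theory,
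but we borrow its view of tones as approximate eigenvectors, and the usual trace
formula for the variance of a quadratic form. Uniqueness of sparse non-negative
solutions goes back to Carath\'eodory; see~\cite{fuchs,dt,dcg}. The usual proof confines
the support with a non-negative polynomial and then inverts a Vandermonde system. We
merge these steps by omitting one factor of the polynomial, a device familiar from
bounds on point masses in the moment problem~\cite{akhiezer}. The compactness argument
that turns uniqueness into stability is standard; see~\cite[Theorem 2.2]{zj}.

\subsection{Main contribution}
The contribution is a simpler proof. It uses only that each delay filter has a
frequency response of modulus one that is continuous inside the band. One integral,
equation~\eqref{eq:mean}, then yields both the linear system and asymptotic
unbiasedness. It replaces the aliasing calculation, the periodogram expansion and the
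series over filter taps. We analyze the estimator of~\cite{ldt} exactly, with ideal
filters and with both input and output windowed, and we do not need the assumption made
there that the correlations are square-summable. The analytic tools are Parseval's
identity, Fej\'er's theorem, the Riemann--Lebesgue lemma and dominated convergence.

Two statements of~\cite{ldt} are false as printed, and we disprove them. An $s$-sparse
spectrum calls for the pattern differences $0,\dots,s$; the differences $0,\dots,s-1$ do
not suffice (Section~\ref{sec:sharp}). Also, the noncompressive estimate need not be
asymptotically efficient (see the Appendix).

\section{PSD estimates from multi-coset samples}\label{sec:setup}
This section recalls the estimator and states the theorem. The proof occupies
Section~\ref{sec:proof}, and Section~\ref{sec:ex} examines the hypotheses through three
examples.

\subsection{The estimator}
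Measure time in Nyquist periods and frequency in subband widths. A real, zero-mean,
band-limited WSS process $x(t)$ with PSD $P$ then has autocorrelation
\begin{equation}\label{eq:r}
r(\tau)\triangleq\expect x(t+\tau)x(t)
=\int_{-L/2}^{L/2}P(\nu)\,e^{j2\pi\nu\tau/L}\,d\nu,
\end{equation}
where $P$ is non-negative, even and integrable. Ignoring half-integers, write each
frequency as
\[
\nu=m+\xi,\qquad m\in\mathbb{Z},\quad |\xi|<\tfrac12 .
\]
The residue of $m$ modulo $L$ labels the subband of $\nu$. The quantity to be estimated
is the vector $\B{v}\in\real^L$ whose entry $v_m\ge0$ is the integral of $P$ over
subband $m$.\footnote{For even $L$, the two half-bands at $\pm L/2$ alias to the same
column of the linear system and must be counted as one subband. Our label $m$ has the
opposite sign to that of~\cite{ldt}, which is immaterial because $P$ is even. The delay
of $c_a/W$ seconds used there is $c_a/L$ channel samples.}

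The sampling pattern consists of distinct integers $c_1,\dots,c_q\in\{0,\dots,L-1\}$,
and channel $a$ records the vector $\B{y}_a\triangleq(x(nL+c_a))_{n=0}^{N-1}$. Its
fractional delay filter has frequency response and (real) impulse response
\[
H_a(\xi)=e^{-j2\pi c_a\xi/L}\quad(|\xi|<\tfrac12),\qquad
h_a(k)=\int_{-1/2}^{1/2}H_a(\xi)e^{j2\pi k\xi}\,d\xi
=\sinc\bigl(\pi(k-c_a/L)\bigr),
\]
where $\sinc t=(\sin t)/t$. Filtering the record and keeping $N$ outputs amounts to
multiplying by the matrix $\B{D}_a\triangleq[h_a(n-k)]_{n,k=0}^{N-1}$. Define
\begin{equation}\label{eq:u}
\widehat u_{ab}\triangleq\frac1N\ip{\B{D}_a\B{y}_a}{\B{D}_b\B{y}_b},\qquad
\B{\Psi}_{ab,m}\triangleq e^{j2\pi(c_a-c_b)m/L}.
\end{equation}
Inner products are linear in the first argument, $\norm{\cdot}$ is the Euclidean or
operator norm, and $\norm{\cdot}_F$ is the Frobenius norm.

The vector $\widehat{\B{u}}$ and the matrix $\B{\Psi}$ have a row for each pair $a<b$ and
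for one pair $a=b$. The latter is a row of ones in $\B{\Psi}$. The noncompressive and
compressive estimates are any (measurable) choices
\begin{equation}\label{eq:est}
\widehat{\B{v}}_{NC}\in\arg\min_{\ba\in\real^L}\norm{\B{\Psi}\ba-\widehat{\B{u}}},
\qquad
\widehat{\B{v}}_{C}\in\arg\min_{\ba\ge0}\norm{\B{\Psi}\ba-\widehat{\B{u}}}.
\end{equation}
The second minimum is attained because the row of ones bounds the sublevel sets. As
in~\cite{ldt}, $\widetilde{\B{\Psi}}$ denotes the real matrix that stacks the real and
imaginary parts of $\B{\Psi}$. Stacking does not change the norms in~\eqref{eq:est}.

\subsection{The consistency theorem}
Second-order assumptions alone cannot give consistency (Section~\ref{sec:fourth}). The
variance formula in~\cite{ldt} is a Gaussian one, which is said there to extend to other
distributions. We cover both cases by the condition that $x$ has finite fourth moments
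and
\begin{equation}\label{eq:K}
K\triangleq\sup_{t_1,t_2\in\mathbb{Z}}\ \sum_{t_3,t_4\in\mathbb{Z}}
|\kappa(t_1,t_2,t_3,t_4)|<\infty .
\end{equation}
Here $\kappa$ is the fourth cumulant, the symmetric function defined by
\begin{equation}\label{eq:cum}
\begin{split}
\cov\bigl(x(t_1)x(t_2),\,x(t_3)x(t_4)\bigr)
={}&r(t_1-t_3)r(t_2-t_4)+r(t_1-t_4)r(t_2-t_3)\\
&+\kappa(t_1,t_2,t_3,t_4).
\end{split}
\end{equation}
Gaussian processes have $K=0$.

\begin{theorem}\label{thm}
Let $x$ be a real, zero-mean WSS process satisfying~\eqref{eq:r}. Fix $L$ and the
sampling pattern, and let $N\to\infty$.
\begin{enumerate}
\item[(a)] For all $a,b$, we have $\expect\widehat u_{ab}\to\sum_m\B{\Psi}_{ab,m}v_m$.
\item[(b)] If $x$ is Gaussian, or more generally satisfies~\eqref{eq:K}, then
$\var(\widehat u_{ab})\to0$ for all $a,b$.
\end{enumerate}
Whenever these variances tend to zero, the following also hold.
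\begin{enumerate}
\item[(c)] If $\widetilde{\B{\Psi}}$ has rank $L$, then
$\expect\norm{\widehat{\B{v}}_{NC}-\B{v}}^2\to0$.
\item[(d)] If $\B{v}$ is the only non-negative solution of
$\B{\Psi}\ba=\B{\Psi}\B{v}$, then $\expect\norm{\widehat{\B{v}}_{C}-\B{v}}^2\to0$. This
is the case if $\B{v}$ has at most $s$ nonzero entries and the differences $c_a-c_b$
include $0,1,\dots,s$ modulo $L$.
\end{enumerate}
\end{theorem}

Mean-square convergence says that the bias and the variance both vanish, which is the
meaning of consistency in~\cite{ldt}. Only part (b) restricts the distribution of $x$.
Hence (c) and (d) also cover any other distribution for which the variance argument
of~\cite{ldt} is valid.

\section{Proof of consistency}\label{sec:proof}

\subsection{Consistency of the correlation estimates}
The matrix $\B{D}_a$ pads a vector with zeros, convolves it with $h_a$, and discards all
but $N$ outputs. Since $|H_a|=1$, the convolution preserves energy by Parseval's
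identity. Therefore
\begin{equation}\label{eq:contr}
\norm{\B{D}_a}\le1 .
\end{equation}

\textbf{Bias.} Fix $|\xi|<\frac12$. Consider the unit-norm tone of frequency $\xi$, and
its filtered version divided by the ideal response:
\[
\B{e}\triangleq N^{-1/2}\bigl(e^{j2\pi n\xi}\bigr)_{n=0}^{N-1},\qquad
\B{g}_a\triangleq\B{D}_a\B{e}/H_a(\xi).
\]
Fej\'er's theorem states that the Ces\`aro means of the Fourier series of an integrable
periodic function converge to the function at each point of continuity. Thus
\[
\ip{\B{D}_a\B{e}}{\B{e}}
=\sum_{|k|<N}\Bigl(1-\frac{|k|}{N}\Bigr)h_a(k)e^{-j2\pi k\xi}
\longrightarrow H_a(\xi),
\]
that is, $\ip{\B{g}_a}{\B{e}}\to1$. But $\norm{\B{g}_a}\le1$ by~\eqref{eq:contr}, so
\begin{equation}\label{eq:tone}
\norm{\B{g}_a-\B{e}}^2\le2-2\operatorname{Re}\ip{\B{g}_a}{\B{e}}\longrightarrow0 .
\end{equation}
Consequently $\ip{\B{g}_a}{\B{g}_b}$ has modulus at most $1$ and tends to $1$.

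Now let $\nu=m+\xi$ vary, and $\B{e}$, $\B{g}_a$ with it. Equation~\eqref{eq:r}, read
entry by entry, gives
\[
\frac1N\,\expect\B{y}_a\B{y}_b^T
=\int P(\nu)\,e^{j2\pi(c_a-c_b)\nu/L}\,\B{e}\B{e}^{*}\,d\nu,
\]
where $*$ is the conjugate transpose. Multiply by $\B{D}_a$ on the left and by
$\B{D}_b^T$ on the right, and take the trace. This replaces $\B{e}\B{e}^*$ by
$\ip{\B{D}_a\B{e}}{\B{D}_b\B{e}}=e^{-j2\pi(c_a-c_b)\xi/L}\ip{\B{g}_a}{\B{g}_b}$, so
\begin{equation}\label{eq:mean}
\expect\widehat u_{ab}
=\int P(\nu)\,e^{j2\pi(c_a-c_b)m/L}\,\ip{\B{g}_a}{\B{g}_b}\,d\nu
\longrightarrow\sum_m\B{\Psi}_{ab,m}v_m
\end{equation}
by dominated convergence. This proves (a).

\medskip
\textbf{Variance.} Write $N\widehat u_{ab}=\B{y}_a^T\B{A}\B{y}_b$ with
$\B{A}\triangleq\B{D}_a^T\B{D}_b$, and put $\B{R}_{ab}\triangleq\expect\B{y}_a\B{y}_b^T$.
By~\eqref{eq:cum},
\[
N^2\var(\widehat u_{ab})
=\tr[\B{A}\B{R}_{bb}\B{A}^T\B{R}_{aa}]+\tr[\B{A}\B{R}_{ba}\B{A}\B{R}_{ba}]
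+\sum_{n,k,n',k'}A_{nk}A_{n'k'}\,\kappa_{nkn'k'},
\]
where $\kappa_{nkn'k'}=\kappa(nL+c_a,\,kL+c_b,\,n'L+c_a,\,k'L+c_b)$. We have
$\norm{\B{A}}\le1$ by~\eqref{eq:contr}. The Cauchy--Schwarz inequality therefore bounds
each trace by $\max_{a,b}\norm{\B{R}_{ab}}_F^2\le N\sum_{|\tau|<NL}r(\tau)^2$. Since
$2|A_{nk}A_{n'k'}|\le A_{nk}^2+A_{n'k'}^2$, the last sum is at most
$K\norm{\B{A}}_F^2\le KN$. Hence
\begin{equation}\label{eq:var}
\var(\widehat u_{ab})\le\frac KN+\frac2N\sum_{|\tau|<NL}r(\tau)^2 .
\end{equation}
The Riemann--Lebesgue lemma gives $r(\tau)\to0$ as $|\tau|\to\infty$, so the right side
tends to zero. This proves (b).

\subsection{Noncompressive estimates (full rank case)}
Let $\varepsilon\triangleq\norm{\widehat{\B{u}}-\B{\Psi}\B{v}}$. Part (a) and the
vanishing of the variances give $\expect\varepsilon^2\to0$. The vector $\B{v}$ is
feasible in both problems~\eqref{eq:est}, so either minimizer $\widehat{\B{v}}$ has
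residual at most $\varepsilon$, and
\begin{equation}\label{eq:res}
\norm{\B{\Psi}(\widehat{\B{v}}-\B{v})}\le2\varepsilon .
\end{equation}
If $\widetilde{\B{\Psi}}$ has rank $L$ and least singular value $\sigma>0$, it follows
that $\norm{\widehat{\B{v}}_{NC}-\B{v}}\le2\varepsilon/\sigma$. This proves (c).

\subsection{Compressive estimates (sparse case)}\label{sec:comp}
Let $S$ be the support of $\B{v}$.

\medskip
\textbf{Uniqueness.} Suppose that $|S|\le s$ and that the differences include
$0,\dots,s$. Let $\ba\ge0$ satisfy $\B{\Psi}\ba=\B{\Psi}\B{v}$. These equations and their
conjugates show that $\sum_m\phi(m)\alpha_m=\sum_m\phi(m)v_m$ for every trigonometric
polynomial $\phi(m)=\sum_{|k|\le s}\gamma_ke^{j2\pi km/L}$. Given any index $l$, choose
\[
\phi(m)=\prod_{i\in S\setminus\{l\}}\sin^2\frac{\pi(m-i)}{L}.
\]
Each factor has degree one, so this choice is allowed. It is non-negative, is positive
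at $l$, and vanishes on $S\setminus\{l\}$. Therefore
\begin{equation}\label{eq:uniq}
\phi(l)\alpha_l\le\sum_m\phi(m)\alpha_m=\sum_m\phi(m)v_m=\phi(l)v_l .
\end{equation}
Thus $\alpha_l\le v_l$ for every $l$. The choice $\phi=1$ shows that the two vectors have
the same sum, so $\ba=\B{v}$.

\medskip
\textbf{Stability.} Suppose only that $\B{v}$ is the unique non-negative solution.
Consider the closed cone of vectors $\B{w}\in\real^L$ with $w_m\ge0$ for $m\notin S$. No
nonzero $\B{w}$ in this cone has $\B{\Psi}\B{w}=0$, for otherwise $\B{v}+t\B{w}$ would be
a second non-negative solution for small $t>0$. So $\norm{\B{\Psi}\B{w}}$ has a minimum
$\mu>0$ over the unit vectors of the cone, and
\begin{equation}\label{eq:stab}
\mu\norm{\ba-\B{v}}\le\norm{\B{\Psi}(\ba-\B{v})}\qquad\text{for all }\ba\ge0 .
\end{equation}
With~\eqref{eq:res}, this gives $\norm{\widehat{\B{v}}_C-\B{v}}\le2\varepsilon/\mu$. As
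$\mu$ does not depend on $N$, part (d) follows and Theorem~\ref{thm} is proved.\qed

\medskip
\textbf{Remark.} For other patterns, such as random ones, \cite{ldt} suggests $\ell_1$
minimization. Suppose that this recovers $\B{v}$ uniquely from the exact data
$\B{\Psi}\B{v}$. All non-negative solutions have the same $\ell_1$ norm, so $\B{v}$ is the
only one and (d) applies. The $\ell_1$ estimate itself is then consistent too. Indeed,
let $\bb$ have least $\ell_1$ norm among the least squares solutions of
$\B{\Psi}\ba=\widehat{\B{u}}$. Adding to $\B{v}$ the pseudoinverse solution for the data
$\widehat{\B{u}}-\B{\Psi}\B{v}$ gives one such solution, so
$\norm{\bb}_1\le\sum_mv_m+O(\varepsilon)$. By~\eqref{eq:res},
$\sum_m\beta_m\ge\sum_mv_m-2\varepsilon$. The negative part of $\bb$ is thus
$O(\varepsilon)$, and~\eqref{eq:stab} applied to the positive part gives
$\norm{\bb-\B{v}}=O(\varepsilon)$, with a constant depending only on $\B{\Psi}$ and $S$.

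\section{Examples}\label{sec:ex}
Call a PSD \emph{piecewise flat} if it is constant on each subband. In that
case~\eqref{eq:r} becomes
\begin{equation}\label{eq:flat}
r(\tau)=\rho_\tau\sinc(\pi\tau/L),\qquad
\rho_\tau\triangleq\sum_mv_me^{j2\pi m\tau/L},\qquad\tau\in\mathbb{Z}.
\end{equation}

\subsection{A WSS process with inconsistent estimates}\label{sec:fourth}
Multiply a Gaussian process with a nonzero constant PSD by an independent random
variable that equals $0$ or $\sqrt2$ with equal probability. The product is WSS with the
same square-summable autocorrelation. Yet with probability $\frac12$, both estimates are
zero for every $N$. So some hypothesis beyond second order is needed in
Theorem~\ref{thm}(b).

\subsection{Two sparse spectra with the same samples}\label{sec:sharp}
Take $L=12$, $s=3$ and the pattern $\{0,1,2\}$. The differences include $0,\dots,s-1$ and
$q(q-1)+1\ge2s$, as required in~\cite[Section 3.3]{ldt}. Let $\B{v}$ and $\B{v}'$ be the
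indicator vectors of $\{0,4,8\}$ and $\{2,6,10\}$. Both sets are symmetric modulo $12$,
so both vectors come from real Gaussian processes with piecewise flat spectra. For both,
$\rho_0=3$ and $\rho_{\pm1}=\rho_{\pm2}=0$. Every lag between two MC samples is congruent
to $0$, $\pm1$ or $\pm2$. By~\eqref{eq:flat}, the samples of the two processes therefore
have the same law, and no estimator is consistent for both.

Since $\rho_3=\pm3$ is real, the sine measurement at frequency $3$ does not separate the
two vectors either. Corollary 1 of~\cite{ldt} thus fails with $d=2s$ rows. Our
inequality~\eqref{eq:uniq} proves it in all its other cases, $d\ge2s+1$, which is the
range given by Donoho and Tanner~\cite[Corollary 4.1 of the arXiv version]{dt}.

\subsection{Multiband spectra}
The experiment in~\cite[Section 4.2]{ldt} recovers a $16$-sparse vector with $L=128$ and
the pattern $\{1,3,4,11,17,22,26\}$. The differences include $0,\dots,11$ but not $12$,
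so the sparsity count does not explain this success. Inequality~\eqref{eq:uniq} does.
As in Gale's evenness condition for cyclic polytopes~\cite{gale}, the degree-one factor
\[
\cos\frac{\pi}{L}-\cos\frac{\pi(2m-2i-1)}{L}
\]
is non-negative at integers $m$ and vanishes exactly for $m\equiv i,i+1$. Suppose that
$S$ is covered by $s$ pairs of adjacent indices. Build $\phi$ from this factor for each
pair that avoids $l$, and from the squared sine at the other member for each pair that
contains $l$. Then~\eqref{eq:uniq} holds as before, so the differences $0,\dots,s$
suffice. In the experiment, $S$ lies in four runs of four subbands, hence in eight
pairs, and the uniqueness hypothesis of Theorem~\ref{thm}(d) holds.

\section{Conclusion}
We have shown that the consistency of the MC estimator follows from the bound
$\norm{\B{D}_a}\le1$ and elementary facts. The bound upgrades Fej\'er's theorem to
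convergence of filtered tones, and it makes the variance estimate independent of the
filters. Both the noncompressive and the compressive estimate then inherit mean-square
convergence from the correlations, provided the exact linear system determines $\B{v}$
within the feasible set.

\section{Appendix}
We show that $\widehat{\B{v}}_{NC}$ need not be asymptotically efficient for Gaussian
input. This remains so if the single diagonal entry of $\widehat{\B{u}}$ is replaced by
the average over all channels. The argument in~\cite{ldt} maximizes the likelihood over
all covariance matrices, whereas the model allows only those generated by some $\B{v}$.

Take $L=4$ and $(c_1,c_2,c_3)=(0,1,2)$. The differences cover all residues, so
$\widetilde{\B{\Psi}}$ has rank $4$. Let $x$ be Gaussian with a piecewise flat PSD and
$\B{v}=(19,1,19,1)/40$, so that $(\rho_0,\rho_1,\rho_2)=(1,0,0.9)$. Consider the total
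power $\theta=\sum_mv_m$. The statistic $(\norm{\B{y}_1}^2+\norm{\B{y}_2}^2)/(2N)$ is
unbiased for $\theta$ under every PSD. For our process, \eqref{eq:flat} shows that its
$2N$ samples are independent standard Gaussians, so its variance is $1/N$. The
Cram\'er--Rao bound for $\theta$ is therefore at most $1/N$.

Adding a constant to all entries of $\ba$ changes $\B{\Psi}\ba$ only in the row of ones,
so least squares fits that row exactly. The entries of $\widehat{\B{v}}_{NC}$ thus sum to
$\widehat\theta=\sum_aw_a\widehat u_{aa}$, where the weights either select one channel or
all equal $\frac13$. Put $\B{C}_{ab}\triangleq\B{D}_a\B{R}_{ab}\B{D}_b^T$. The Gaussian
fourth moment formula and the Cauchy--Schwarz inequality give
\[
N\cov(\widehat u_{aa},\widehat u_{bb})=\frac2N\norm{\B{C}_{ab}}_F^2
\ge\frac{2}{N^2}(\tr\B{C}_{ab})^2=2(\expect\widehat u_{ab})^2 .
\]
By Theorem~\ref{thm}(a),
\[
\liminf_{N\to\infty}N\var(\widehat\theta)\ge2\sum_{a,b}w_aw_b\,\rho_{c_a-c_b}^2
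=\begin{cases}
2&\text{for one channel,}\\
\frac29(3+2\cdot0.81)=\frac{77}{75}&\text{for the average.}
\end{cases}
\]
Both values exceed $1$. Finally, $\sqrt N(\widehat\theta-\expect\widehat\theta)$ is a
centered Gaussian quadratic form, so its fourth moment is at most $15$ times its squared
variance. That variance is bounded by~\eqref{eq:var} and~\eqref{eq:flat}. By uniform
integrability, any limit distribution also has variance greater than $1$, and the
Cram\'er--Rao bound is not attained.

\end{document}
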